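# Generic and Random Tensor Decompositions with Banded Matrix Factors: Uniqueness and Computation at Quadratic Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polyadic decompositions of $n\times n\times n$ tensors are generically unique up to a rank of order $n^2$. Known polynomial-time methods stop near $2n$ for generic factors and near $n^{3/2}$ for random ones. We show that order $n^2$ is reached when one or two matrix factors are block banded with known bands.

Let the first factor of an $I\times J\times K$ tensor have $\rho$ columns of bandwidth $w\ge2$ starting in each of $G$ consecutive rows, and put $\theta=\rho(J+K+w-2)/(JK)$. First, if $2\rho\le\min(J,K)$, the decomposition is generically unique among those with the same bands when $\theta\le1$, and for large $G$ only then. Second, let the banded factor be nondegenerate, the other two Gaussian, and $J,K$ at least polylogarithmic in $IJK$. For fixed $\eta>0$, a polynomial-time method then succeeds with high probability if $\theta\le1/5-\eta$, or if $\theta\le1-\eta$ and $w\ge100(J+K)/\eta^2$. For Gaussian bands of at least polylogarithmic width, a variant tolerates inverse polynomial noise at a polylogarithmic loss in $\theta$. Third, for generic factors of which two are banded along a grid of fixed cell size, we give an exact-arithmetic polynomial-time method. For suitable uniform bands it attains the parameter count up to an additive constant in $K$.

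*Keywords:* Tensors, polyadic decomposition, banded matrices, generic uniqueness, overcomplete decomposition, nuclear norm.

## 1. Introduction

A matrix factor is banded when every component is present in a limited window of one mode only. This happens for finite impulse responses in system identification [17], [20] and for elution profiles in chromatography [15]. Sørensen and Comon [17] showed that bands lead to uniqueness conditions and to direct methods for the Canonical Polyadic Decomposition (CPD). Their results assume a matrix representation with two factors of full column rank. For third-order tensors, the number $R$ of terms then cannot exceed the largest dimension. It is natural to ask how many terms the bands actually allow one to identify and to compute.

Without bands, these two questions have very different known answers. Generic $n\times n\times n$ CPDs are unique up to $R$ of order $n^2$ [4]. Polynomial-time methods reach $(2-\varepsilon)n$ for generic factors [11], and $n^{3/2}$ up to logarithms for random symmetric tensors [14]. Low-degree methods fail beyond $n^{3/2}$ [22], and the recent method of [10] passes this threshold in superpolynomial time.

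In this paper we show that known block bands remove most of this gap. Theorems 3.3 and 3.4 give generic uniqueness up to the parameter count for one banded factor. When the other two factors are Gaussian, Theorem 4.2 and Corollary 4.3 give a polynomial-time method that approaches one fifth of this count for every bandwidth, and the full count for wide bands. Theorem 4.5 gives a stable variant for three Gaussian factors, at a polylogarithmic loss. Theorems 5.2 and 6.1 treat two banded factors, where genericity suffices and no randomness is needed. The bands may be so wide that a single slice contains of order $n^2$ terms. Uniqueness always refers to decompositions with the prescribed bands, and nothing is claimed for dense factors.

The methods start at the edge of the bands and move inwards. In matrix models this idea underlies evolving factor analysis [15]. In coding and compressed sensing it is known as spatial coupling, and it closes similar gaps [12], [8]. The step that we repeat is related to diagonal plus low-rank decomposition [16] and is analysed with a least squares certificate as in [6].

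Section 2 fixes the notation. Sections 3 and 4 deal with uniqueness and computation for one banded factor, and sections 5 and 6 do the same for two. Section 7 concludes.

## 2. Notation

The symbols $\circ$, $(\cdot)^\dagger$, $\mathrm{Col}$ and $\mathrm{Row}$ stand for the outer product, the Moore–Penrose inverse, and the column and row spaces. The Euclidean or spectral norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$ and the nuclear norm is $\|\cdot\|_*$. We put
$$n=\min(J,K),\qquad L=\log(IJK).$$
The constants $\omega_i$, and those hidden in $O(\cdot)$ and $\lesssim$, are absolute.

### 2.1. Polyadic Decompositions with Banded Factors

We consider Polyadic Decompositions (PDs)
$$\mathcal T=\sum_{r=1}^R a_r\circ b_r\circ c_r\in\mathbb C^{I\times J\times K},\tag{1}$$
with matrix factors $A=(a_{ir})$, $B=(b_{jr})$ and $C=(c_{kr})$. A *profile* assigns to each $a_r$ and $b_r$ an interval, its band, outside of which it vanishes. The band of a dense vector is the whole index range. The PD is *essentially unique* if every complex PD of $\mathcal T$ with the same profile has the same terms up to order. Such a competing PD is marked by hats.

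A PD is *normalised* if the first band entries of all $a_r$ and $b_r$ equal one. The remaining band entries and the entries of $C$ are its parameters, and $D$ is their number.

A property is *generic* if it holds outside a proper algebraic subset. It then holds for almost all real or complex parameters. The properties below are constructible over $\mathbb Q$. It therefore suffices to check them at a *free* point, that is, one with algebraically independent coordinates.

### 2.2. Auxiliary Results

We use three algebraic facts.

**(A1)** Let $\varphi$ be a polynomial map in $D$ variables over a countable field $k\subset\mathbb C$, whose Jacobian has rank $D$ somewhere. If $p$ is free over $k$ and $\varphi(\hat p)=\varphi(p)$, then $\hat p$ is free over $k$ and algebraic over $k(\varphi(p))$. Indeed, $k(\varphi(p))\subseteq k(\hat p)$ has transcendence degree $D$.

In particular, if the normalised parametrisation of (1) has rank $D$, then every competitor of a free PD can be normalised and is then free. To see this, scale some band entry of each $\hat a_r$ and $\hat b_r$ to one, writing a zero term with $\hat c_r=0$. The other $D$ entries must be algebraically independent, hence nonzero.

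**(A2)** Generic rank-1 matrices are linearly independent modulo a given subspace whenever the dimension permits. This holds because rank-1 matrices span the whole space.

**(A3)** The span of at most $(J-1)(K-1)$ generic rank-1 matrices of size $J\times K$ contains no rank-1 matrices other than their multiples. This is the trisecant lemma [7, Prop. 2.6].

We also use three probabilistic facts.

**(P1)** [21] A standard Gaussian $p\times q$ matrix, $p\ge q$, has expected norm at most $\sqrt p+\sqrt q$. With probability at least $1-2e^{-\xi^2/2}$, its singular values lie within $\sqrt q+\xi$ of $\sqrt p$. A $\tau$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\tau\xi$ with probability at most $e^{-\xi^2/2}$.

**(P2)** [2, Thm. 3.14 and Lemma 3.15] Let $\Phi$ be a $p\times q$ matrix, $p\ge q$, with centred jointly Gaussian entries. Let $v^2$ be the norm of the covariance matrix of its entries, and let $\sigma^2=\max(\|\mathbb E\Phi^T\Phi\|,\|\mathbb E\Phi\Phi^T\|)$. With probability at least $1-2e^{-\xi^2}$,
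$$\sigma_{\min}(\Phi)\ge\lambda_{\min}(\mathbb E\Phi^T\Phi)^{1/2}-\|\mathbb E\Phi\Phi^T\|^{1/2}-O\big(\sqrt{v\sigma}\,(\log 2p)^{3/4}+v\xi\big).$$

**(P3)** [19] Let $\Sigma$ be a sum of independent positive semidefinite $p\times p$ matrices of norm at most $\gamma$. Then $\Pr(\|\Sigma\|\ge x)\le p\,2^{-x/\gamma}$ for $x\ge6\|\mathbb E\Sigma\|$.

## 3. Uniqueness of PDs with One Banded Matrix Factor

In this section and the next, $B$ and $C$ are dense and $a_r$ has band $[s_r,e_r]$ of width $w_r\ge2$. We assume that $A$ is *block banded*, meaning that columns which start in the same row also end in the same row. Put
$$\Gamma_t=\{r:s_r=t\},\qquad O_t=\{r:s_r\le t-2,\ e_r\ge t\},$$
and let $\rho_t=|\Gamma_t|$, $m_t=|O_t|$ and $q_t=\rho_{t-1}+\rho_t$. Further, let
$$Z_r=a_{s_rr}\,b_rc_r^T,\qquad \alpha_{tr}=a_{tr}/a_{s_rr},\qquad \lambda_r=\alpha_{s_r+1,r}.$$
The slice $T_t=\mathcal T(t,:,:)$ is then
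$$T_t=X_t+Y_{t-1}+\sum_{r\in O_t}\alpha_{tr}Z_r,\qquad X_t=\sum_{r\in\Gamma_t}Z_r,\quad Y_t=\sum_{r\in\Gamma_t}\lambda_rZ_r.\tag{2}$$

We charge to slice $t$ the number
$$d_t=\rho_t(J+K-\rho_t)+\rho_{t-1}^2+m_t .$$
Since $\rho_0=\rho_I=0$, we have $\sum_td_t=\sum_r(J+K+w_r-2)=D$. Thus no parameter is counted twice. Theorem 3.3 will show that it is enough for each slice to have more entries than its charge.

We need two lemmas. Part (ii) of the first is the classical eigenvalue method [13]. The second is a form of Segre's theorem on projections [5].

**Lemma 3.1.** *Let $X=\sum_{r\in\Gamma}Z_r$ and $X'=\sum_{r\in\Gamma'}Z_r$, where $\Gamma\cap\Gamma'=\emptyset$ and $Z_r$ is a nonzero multiple of $b_rc_r^T$. Assume that the $b_r$, $r\in\Gamma\cup\Gamma'$, are linearly independent, and likewise the $c_r$. Let $P=\mathrm{Id}-XX^\dagger$ and $Q=\mathrm{Id}-X^\dagger X$.*

*(i) If $M=X'+Y$ with $PY=0$ and $YQ=0$, then $X'=MQ(PMQ)^\dagger PM$.*

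*(ii) If $Y=\sum_{r\in\Gamma}\lambda_rZ_r$ with distinct $\lambda_r$, then these are the eigenvalues of $YX^\dagger$ on $\mathrm{Col}(X)$, and*
$$Z_r=\Big(\prod_{k\in\Gamma\setminus\{r\}}\frac{YX^\dagger-\lambda_k\mathrm{Id}}{\lambda_r-\lambda_k}\Big)X.$$

**Proof.** Write $X'=B'C'^T$ with $|\Gamma'|$ columns. Then $PB'$ has full column rank and $C'^TQ$ has full row rank. Hence $(PMQ)^\dagger=(C'^TQ)^\dagger(PB')^\dagger$. Together with $MQ=B'C'^TQ$ and $PM=PB'C'^T$, this gives (i). Part (ii) follows from $YX^\dagger b_r=\lambda_rb_r$. ∎

**Lemma 3.2.** *Let $\mathcal Y\subseteq\mathbb C^{J\times K}$ be an irreducible variety of dimension $d$, and let $Z_1,\dots,Z_m$ be generic rank-1 matrices. Consider the map $(M,x)\mapsto M+\sum x_iZ_i$ on $\mathcal Y\times\mathbb C^m$. It is generically finite-to-one if $d+m\le JK$, and generically one-to-one if $d+m<JK$.*

**Proof.** Replacing $\mathcal Y$ repeatedly by the closure of $\mathcal Y+\mathbb CZ_i$, we may assume $m=1$. Let $\mathbb T_M$ be the tangent space of $\mathcal Y$ at a generic point $M$. Then $Z\notin\mathbb T_M$ by (A2), which proves the first claim.

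Suppose that the map is not generically one-to-one. Near a generic pair $(M,Z)$ there is then an analytic function $x(M,Z)\ne0$ with $\hat M=M+xZ\in\mathcal Y$. For fixed $Z$, the differential $dM\mapsto dM+Z\,dx$ is injective on $\mathbb T_M$. We may therefore take $\hat M$ to be a smooth point, and $\mathbb T_{\hat M}\subseteq\mathbb T_M+\mathbb CZ$.

Differentiating with respect to $Z$ gives $x\,dZ+Z\,dx\in\mathbb T_{\hat M}$, so that $dZ\in\mathbb T_M+\mathbb CZ$. The class of $Z$ modulo $\mathbb T_M$ thus has a locally constant direction. Any nonempty open set of rank-1 matrices spans $\mathbb C^{J\times K}$, so $JK-d\le1$. ∎

**Theorem 3.3.** *Let $A$ be block banded. If $q_t\le\min(J,K)$ and $d_t<JK$ for all $t$, then the PD (1) is generically essentially unique.*

**Proof.** At first we only use $d_t\le JK$. Take a free PD and put
$$\zeta_t=\big(X_t,\ Y_{t-1},\ (\alpha_{tr})_{r\in O_t}\big).$$
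Let $k_t$ be the algebraic closure of $\mathbb Q(\zeta_1,\dots,\zeta_t)$. By Lemma 3.1(ii), $Z_r$ and $\lambda_r$ are defined over $k_t$ whenever $s_r\le t-1$. In particular, $k_I$ contains all the parameters.

The matrix $X_t$ has rank $\rho_t$. The matrix $Y_{t-1}$ lies in the space
$$\mathcal W_t=\{Y:\mathrm{Col}(Y)\subseteq\mathrm{Col}(X_{t-1}),\ \mathrm{Row}(Y)\subseteq\mathrm{Row}(X_{t-1})\},$$
which has dimension $\rho_{t-1}^2$. Hence $k_t$ has transcendence degree at most $d_t$ over $k_{t-1}$. Equality holds for all $t$ because $\sum d_t=D$.

Let $\mathcal Y_t$ be the closure of $\{X:\operatorname{rank}X\le\rho_t\}+\mathcal W_t$. By Lemma 3.1(i), it has dimension $d_t-m_t$, and $(X_t+Y_{t-1},(\alpha_{tr})_{r\in O_t})$ is a generic point of $\mathcal Y_t\times\mathbb C^{m_t}$ over $k_{t-1}$. The variety $\mathcal Y_t$ depends only on the terms in $\Gamma_{t-1}$, so the $Z_r$, $r\in O_t$, are generic with respect to it.

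By (2) and Lemmas 3.2 and 3.1(i), $\zeta_t$ is algebraic over $k_{t-1}(T_t)$. By induction, $k_t$ is the algebraic closure of $\mathbb Q(T_1,\dots,T_t)$. For $t=I$, this shows that the parametrisation has rank $D$. By (A1), every competitor is free, so the same reasoning applies to it. We record that
$$\hat Z_r\ \text{ is algebraic over }\ \mathbb Q(T_1,\dots,T_{s_r+1}).\tag{3}$$

Now let $d_t<JK$, and suppose that $\hat\zeta_s=\zeta_s$ for $s<t$ after reordering within the groups $\Gamma_s$. The two PDs then have the same $\mathcal Y_t$ and the same $Z_r$, $r\in O_t$. Lemmas 3.2 and 3.1(i) give $\hat\zeta_t=\zeta_t$. By induction all terms agree. ∎

A profile is *uniform* if $\rho$ columns of bandwidth $w$ start in each of the rows $1,\dots,G$. Then $I=G+w-1$ and $R=\rho G$. We define its *load* as
$$\theta=\frac{\rho(J+K+w-2)}{JK}.$$

**Theorem 3.4.** *Consider a uniform profile with $2\rho\le\min(J,K)$. If $\theta\le1$, then the PD is generically essentially unique. If $\theta>1$ and $G>(w-1)JK$, then generically there are infinitely many PDs.*

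For $J=K$, the assumption on $\rho$ follows from $\theta\le1$.

**Proof.** In the second case $D\ge G(JK+1)>IJK$, so the generic fibre has positive dimension.

Let $\theta\le1$. Then $d_t\le JK$, so the competitors of a free PD are free and satisfy (3). If $w=2$, then all $m_t$ vanish and Lemma 3.1 gives uniqueness.

Let $w\ge3$. We show by downward induction on $g$ that the $\hat Z_r$, $r\in\Gamma_g$, equal the $Z_r$, $r\in\Gamma_g$, up to order and scaling. Put $t=g+w-1\ge g+2$, and write $\mathcal Z[i,j]$ for the span of the $Z_r$ with $i\le s_r\le j$. Slice $t$ and the induction hypothesis give
$$\sum_{r\in\Gamma_g}\alpha_{tr}Z_r\in\operatorname{span}\{\hat Z_r:r\in\Gamma_g\}+\mathcal Z[g+1,t].$$
By (3), the right-hand side is defined over the algebraic closure of the field generated by the parameters other than these $\alpha_{tr}$. It therefore contains each $Z_r$, $r\in\Gamma_g$. Since $\rho w<JK$, the matrices spanning $\mathcal Z[g,t]$ are independent. Comparing dimensions, we get $\hat Z_r\in\mathcal Z[g,t]$ for $r\in\Gamma_g$.

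Again by (3), the terms in $\Gamma_t$, if there are any, are generic with respect to $\mathcal Z[g,t-1]+\mathbb C\hat Z_r$. By (A2) and $\rho w<JK$, their matrices are independent modulo this space. Hence $\hat Z_r\in\mathcal Z[g,t-1]$. Moreover,
$$\rho(w-1)\le JK-\rho(J+K-1)\le(J-1)(K-1).$$
By (A3), $\hat Z_r$ is a multiple of some $Z_k$ with $g\le s_k<t$. No two of the matrices $\hat Z_1,\dots,\hat Z_R$ are proportional. Thus $s_k=g$, and $r\mapsto k$ permutes $\Gamma_g$. This completes the induction.

Finally, the coefficients in each slice agree, because the at most $\rho w$ matrices present in it are independent. ∎

## 4. Computation of PDs with One Banded Matrix Factor

In this section all data are real and the profile is known. Subsection 4.1 treats exact data and subsection 4.2 noisy data.

### 4.1. Exploiting the Band Slice by Slice

The following method will be called PEEL1. For $t=1,\dots,I$, suppose that $X_{t-1}$ and the $Z_r$ with $s_r\le t-2$ are known, starting from $X_0=0$.

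1. With $P=\mathrm{Id}-X_{t-1}X_{t-1}^\dagger$ and $Q=\mathrm{Id}-X_{t-1}^\dagger X_{t-1}$, solve the convex problem
$$\min_x\Big\|P\Big(T_t-\sum_{r\in O_t}x_rZ_r\Big)Q\Big\|_*\tag{4}$$
and set $\alpha_{tr}=x_r$.
2. Split $M=T_t-\sum x_rZ_r$ into $X_t+Y_{t-1}$ by Lemma 3.1(i).
3. Compute $Z_r$ and $\lambda_r$, $r\in\Gamma_{t-1}$, from $X_{t-1}$ and $Y_{t-1}$ by Lemma 3.1(ii).

Only step 1 needs justification. Its search directions have rank one, so it cannot recover every low-rank matrix. The next lemma shows that it recovers a matrix which is independent of these directions.

**Lemma 4.1.** *Let $X\in\mathbb R^{J\times K}$ have rank $\rho$. Let $P,Q$ be orthogonal projectors of corank $q-\rho$ with $PXQ=X$, where $q\le n$. Let $b_r,c_r$, $1\le r\le m$, be independent standard Gaussian vectors. Assume that, for some $\varepsilon>0$,*
$$\sqrt m+\sqrt\rho\,(\sqrt J+\sqrt K)+\varepsilon\sqrt{JK}\le\sqrt{(J-q)(K-q)}\tag{5}$$
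*and $n\ge\omega_0\varepsilon^{-4}L^3$. Then, with probability at least $1-(IJK)^{-4}$,*
$$\Big\|X+\sum_rx_rPb_rc_r^TQ\Big\|_*\ge\|X\|_*+\|x\|\qquad\text{for all }x\in\mathbb R^m.\tag{6}$$

**Proof.** Let $X=U\Sigma V^T$ be a compact SVD. Complete $U$ and $V$ by $U_0$ and $V_0$ to orthonormal bases of the ranges of $P$ and $Q$. The matrices $U_0$ and $V_0$ have $J_0=J-q$ and $K_0=K-q$ columns. The vectors
$$u_r=U^Tb_r,\quad v_r=V^Tc_r,\quad \beta_r=U_0^Tb_r,\quad \gamma_r=V_0^Tc_r$$
are independent and standard Gaussian. Take for $\xi$ a large multiple of $\sqrt L$, so that all the estimates below hold together with the required probability.

Let $\Phi$ have columns $\gamma_r\otimes\beta_r$, and condition on the $\beta_r$. Then $\Phi$ is Gaussian, with $m\le J_0K_0$ columns, and
$$\mathbb E\Phi^T\Phi=K_0\operatorname{diag}(\|\beta_r\|^2),\qquad \mathbb E\Phi\Phi^T=\mathrm{Id}\otimes\sum_r\beta_r\beta_r^T,\qquad v=\max_r\|\beta_r\|.$$
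By (P1), each $\|\beta_r\|$ is within $1+\xi$ of $\sqrt{J_0}$, and $\|\sum\beta_r\beta_r^T\|^{1/2}\le\sqrt m+\sqrt J+\xi$. In particular, $v\lesssim\sqrt J$ and $\sigma\lesssim\sqrt{JK}$. By (P2),
$$s:=\sigma_{\min}(\Phi)\ge\sqrt{J_0K_0}-\sqrt m-O\big(\sqrt{JK}\,(L^3/n)^{1/4}\big).\tag{7}$$
This is positive for large $\omega_0$.

Let $W\in\mathbb R^{J_0\times K_0}$ be the solution of least Frobenius norm of
$$\beta_r^TW\gamma_r=-u_r^Tv_r,\qquad 1\le r\le m.\tag{8}$$
Condition on everything except the $v_r$. Then $W$ is centred Gaussian with covariance at most $\tau^2\mathrm{Id}$, where $\tau=\max\|u_r\|/s\le(\sqrt\rho+\xi)/s$. Adding an independent centred Gaussian matrix raises the covariance to $\tau^2\mathrm{Id}$. By Jensen's inequality, this cannot decrease the expected norm. Hence (P1) gives
$$s\|W\|\le(\sqrt\rho+\xi)(\sqrt J+\sqrt K+\xi)=\sqrt\rho\,(\sqrt J+\sqrt K)+O\big(\sqrt{JKL/n}\big).$$
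With (5) and (7), we obtain $s(1-\|W\|)\ge\frac\varepsilon2\sqrt{JK}\ge1$ for large $\omega_0$.

Put $H=\sum x_rPb_rc_r^TQ$ and $H_0=U_0^THV_0=\sum x_r\beta_r\gamma_r^T$. By (8), $\langle UV^T,H\rangle=-\langle W,H_0\rangle$. The subgradient inequality for the nuclear norm yields
$$\|X+H\|_*-\|X\|_*\ge\langle UV^T,H\rangle+\|H_0\|_*\ge(1-\|W\|)\|H_0\|_*.$$
Since $\|H_0\|_*\ge\|H_0\|_F\ge s\|x\|$, this proves (6). ∎

**Theorem 4.2.** *Let $B$ and $C$ have independent standard Gaussian entries. Let $A$ be a fixed block banded matrix such that, for some $\kappa\ge2$,*
$$|a_{ir}|\le\kappa,\qquad |a_{s_rr}|\ge1/\kappa,\qquad |\lambda_r-\lambda_k|\ge1/\kappa\ \text{ whenever } r\ne k,\ s_r=s_k.$$
*Assume that $n\ge\omega_0\varepsilon^{-4}L^3$, and that for every $t$ we have $q_t\le n$ and $(m_t,\rho_t,q_t)$ satisfies (5).*

*Then, with probability at least $1-1/(IJK)$, PEEL1 returns the terms of (1). It computes them to accuracy $\delta$ in time polynomial in $IJK$, $\log\kappa$ and $\log(1/\delta)$, using $O(I\log(\kappa IJK)+\log(1/\delta))$ bits of each entry of $\mathcal T$.*

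**Proof.** By (5), $q_t\le(1-\varepsilon^2)n$. By (P1), with probability at least $1-(IJK)^{-4}$, the matrices $[b_r]$ and $[c_r]$, $r\in\Gamma_{t-1}\cup\Gamma_t$, have their singular values in $[1,IJK]$. Then Lemma 3.1 applies and $PX_tQ$ has rank $\rho_t$.

By (2), the matrix in (4) equals
$$PX_tQ+\sum_{r\in O_t}(\alpha_{tr}-x_r)PZ_rQ.$$
The matrices $P$, $Q$ and $X_t$ are independent of the terms in $O_t$. By Lemma 4.1, the objective exceeds its value at $\alpha=(\alpha_{tr})_{r\in O_t}$ by at least $\|x-\alpha\|/\kappa$. These events concern the true factors only. A union bound and induction on $t$ now prove exact recovery.

For finite precision, let $\Lambda$ stand for quantities of size $(\kappa IJK)^{O(1)}$. Suppose that the inputs of stage $t$ have error $e\le1/\Lambda$. On the box $\|x\|_\infty\le\kappa^2$, the objective then changes by at most $\Lambda e$. The growth bound shows that every $e$-approximate minimiser on this box is within $\Lambda e$ of $\alpha$. The ellipsoid method finds one in polynomial time [9].

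In the remaining operations we truncate matrices to their known ranks. All norms, reciprocals of nonzero singular values, eigenvector condition numbers and reciprocals of eigenvalue gaps are at most $\Lambda$. The standard perturbation bounds for pseudoinverses and simple eigenvalues [18] give output error at most $\Lambda e$. An initial error $\delta\Lambda^{-I}$ is therefore sufficient. ∎

**Corollary 4.3.** *For a uniform profile and $0<\eta<1$, the conditions on $(m_t,\rho_t,q_t)$ in Theorem 4.2 hold with $\varepsilon=\eta/4$ in each of the following cases:*

*(i) $\theta\le1/5-\eta$;*

*(ii) $\theta\le1-\eta$ and $w\ge100(J+K)/\eta^2$.*

**Proof.** Write $\theta=x+y+z$ with $x=\rho/J$, $y=\rho/K$ and $z=\rho(w-2)/(JK)$. It suffices to have
$$\sqrt x+\sqrt y+\sqrt z+\eta/4\le\sqrt{1-2x-2y}.$$
In case (i), use $\sqrt x+\sqrt y+\sqrt z\le\sqrt{3\theta}$ and $\sqrt{1-2\theta}-\sqrt{3\theta}\ge(1-5\theta)/2$. In case (ii), use $\sqrt z\le1-\eta/2$ and $x+y\le\eta^2/100$. ∎

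By Theorem 3.4, the constant 1 in (ii) is optimal.

As an example of (i), take $I=J=K=n$ even and large, $w=n/2$ and $\rho=\lfloor n/13\rfloor$. Then $R\sim n^2/26$, and the middle slice contains nearly all the terms. By Theorem 3.4, these tensors form a family of dimension at least $2nR$. Tensors of rank at most $R'$ form a family of dimension at most $3nR'$. Hence a generic tensor of the example has rank at least $2R/3$ even when the bands are ignored.

### 4.2. Stability under Noise

The error bound for PEEL1 grows exponentially with $I$. We now remove this growth by adding one linearised correction per slice.

Throughout this subsection the profile is uniform, and all entries of $B$, of $C$ and of the bands of $A$ are independent standard Gaussian. With $h=\lceil\omega_1L^3\rceil$, we assume
$$w>h,\qquad \theta\le1/(\omega_2L^4).\tag{9}$$
Here $\omega_1$ is large and $\omega_2$ is large in terms of $\omega_1$. Note that $\rho/n\le\theta$, so that $n\ge h$.

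At *stage $t$* we truncate the terms with $s_r\le t$ to the slices $1,\dots,t$. Such a term is *mature* if $s_r\le t-h+1$, and *young* otherwise. Let $S_r$ be its truncated band. The tangent space of the truncated term is
$$\mathbb T_r=\mathbb R^{S_r}\circ b_r\circ c_r+a_r\circ\mathbb R^J\circ c_r+a_r\circ b_r\circ\mathbb R^K.$$

**Lemma 4.4.** *Assume (9) and fix $t$. With probability at least $1-(IJK)^{-4}$, all choices of $\Delta_r\in\mathbb T_r$ satisfy*
$$\Big\|\sum_{s_r\le t}\Delta_r\Big\|_F^2\ge\frac12\sum_{r\text{ mature}}\|\Delta_r\|_F^2 .$$

**Proof.** Scale the truncated $a_r$ and the $b_r,c_r$ to unit length. They are then independent and uniform on their spheres. Each probabilistic estimate below fails with probability at most $(IJK)^{-20}$, for suitable implied constants.

*Expectation.* Let $\Pi_r$ be the orthogonal projector onto $\mathbb T_r$. This space is an orthogonal sum of three subspaces, one inside each of its three displayed summands. Hence $\mathbb E\Pi_r$ is bounded by the operator that multiplies each slice $i\in S_r$ by
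$$\frac1{JK}+\frac1{|S_r|}\Big(\frac1J+\frac1K\Big)$$
and annihilates the other slices. Since $|S_r|\ge i-s_r+1$ for $i\in S_r$, a harmonic sum gives
$$\mu:=\Big\|\sum_r\mathbb E\Pi_r\Big\|\lesssim\theta L.$$

*Angles.* If $r$ is mature and $k\ne r$, then $|a_r^Ta_k|$, $|b_r^Tb_k|$ and $|c_r^Tc_k|$ are $O(\sqrt{L/h})$. For any summand of $\mathbb T_r$ and any summand of $\mathbb T_k$, there is a mode in which both have a fixed vector. Therefore
$$\|\Pi_r\Pi_k\|^2\lesssim L/h.\tag{10}$$

Let $U$ and $V$ be the spans of the young $b_k$ and of the young $c_k$. There are at most $h\rho$ young terms. Their tangent spaces lie in the orthogonal sum of
$$\mathbb R^t\otimes U\otimes V,\qquad \sum_{k\text{ young}}a_k\circ b_k\circ V^\perp,\qquad \sum_{k\text{ young}}a_k\circ U^\perp\circ c_k .$$
Let $\Pi_0$ be the orthogonal projector onto this sum. We claim that, for mature $r$,
$$\|\Pi_r\Pi_0\|^2\lesssim L/h+h\rho/n.\tag{11}$$

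The projections of $b_r$ onto $U$ and of $c_r$ onto $V$ have length $O(\sqrt{h\rho/n})$. This bounds the cosine of the angle for seven of the nine pairs of summands. The remaining two pairs are symmetric, and we treat $a_r\circ\mathbb R^J\circ c_r$ against the second space.

The matrix of the young $b_k$ has its singular values in $[1/2,2]$. Applying this row by row gives $\|\sum x_ka_kb_k^T\|_F\ge\|x\|/2$. On the other hand,
$$\Big\|a_r^T\sum x_ka_kb_k^T\Big\|\le2\|x\|\max_k|a_r^Ta_k|.$$
The cosine is thus $O(\sqrt{L/h})$, which proves (11).

*Sums.* For a set $S$ of mature indices, put $\Sigma_S=\sum_{r\in S}\Pi_r$. Let $F$ be an operator independent of these terms, and fix $\gamma>0$. Apply (P3) to the matrices $F^T\Pi_rF$, replaced by zero whenever their norm exceeds $\gamma$. Outside the exceptional event,
$$\max_{r\in S}\|\Pi_rF\|^2\le\gamma\quad\Longrightarrow\quad\|F^T\Sigma_SF\|\lesssim\mu\|F\|^2+L\gamma.\tag{12}$$
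Take for $S$ all the mature indices, and $F=\Pi_0$. By (11) and (9),
$$\|\Pi_0\Sigma_S\Pi_0\|\le O(\mu+L^2/h+Lh\rho/n)\le1/4.\tag{13}$$

Next we use decoupling, as in [21]. Fix a partition $S,S'$ of the mature indices, and apply (12) three times:

- With $F=\mathrm{Id}$, we get $\|\Sigma_S\|\lesssim L$.
- With $F=\Pi_k$, $k\in S'$, and (10), we get $\|\Pi_k\Sigma_S\Pi_k\|\lesssim\mu+L^2/h$.
- With the set $S'$ and $F=\Sigma_S^{1/2}$, we then get $\|\Sigma_S^{1/2}\Sigma_{S'}\Sigma_S^{1/2}\|\le O(\mu L+L^3/h)\le1/400$.

The last norm equals $\|H_S\|^2$, where $H_S$ is the block matrix $(\Pi_r\Pi_k)_{r\in S,k\in S'}$. Thus $\|H_S\|\le1/20$, except with probability at most $(IJK)^{-10}$. In all cases $\|H_S\|\le R\le IJK$.

Let $H$ be the block matrix $(\Pi_r\Pi_k)$ over all mature $r\ne k$, with zero diagonal blocks. It is four times the average of the zero-padded $H_S$ over all partitions. By Markov's inequality, with probability at least $1-(IJK)^{-5}$, the fraction of partitions with $\|H_S\|>1/20$ is at most $(IJK)^{-5}$. Then $\|H\|\le1/4$.

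Finally, let $\Delta$ be the sum of the mature $\Delta_r$. The projector $\mathrm{Id}-\Pi_0$ annihilates the young ones. By (13), the left-hand side of the assertion is at least
$$\|\Delta\|_F^2-\|\Pi_0\Delta\|_F^2\ge\Big(\frac34-\frac14\Big)\sum_{r\text{ mature}}\|\Delta_r\|_F^2 .\qquad∎$$

**Theorem 4.5.** *Consider the Gaussian model of this subsection under (9). There is a polynomial-time method for which the following holds with probability at least $1-1/(IJK)$. Given $\nu$ and $\mathcal T+\mathcal E$, where $\mathcal E$ is arbitrary with $\|\mathcal E\|_F\le\nu\le(IJK)^{-\omega_3}$, it returns terms which, after reordering, satisfy*
$$\sum_r\|\hat a_r\circ\hat b_r\circ\hat c_r-a_r\circ b_r\circ c_r\|_F^2\le(4\nu)^2.$$

**Proof.** We maintain this bound for the truncated mature terms after every stage. It is empty at stage 0, and at stage $I$ it is the assertion. Now $\Lambda$ stands for quantities of size $(IJK)^{O(1)}$, with exponents independent of $t$ and $\omega_3$.

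With the stated probability we may assume all of the following. The conclusion of Lemma 4.4 holds at all stages, and (6) holds in the at most $I^2$ instances used below. Any $h+1$ consecutive groups of the $b_r$, or of the $c_r$, have their singular values in $[1,\Lambda]$. All band entries of $A$ have modulus in $[1/\Lambda,\Lambda]$. For each $t$, the ratios $a_{t+1,r}/a_{tr}$ of band entries, which are independent Cauchy variables, are $1/\Lambda$-separated.

*Prediction.* At the start of stage $t$, the terms with $s_r\le t-h$ are known on the slices before $t$. For each slice $i$ with $t-h<i\le t+1$, solve (4) with $P=Q=\mathrm{Id}$, using those of these terms whose band contains $i$. The true remainder is
$$M_i=\sum_{t-h<s_r\le i}a_{ir}b_rc_r^T.$$
It has rank at most $(h+1)\rho$ and is independent of the subtracted terms. By (9), Lemma 4.1 applies with $\varepsilon=1/2$. As in Theorem 4.2, we obtain the coefficients and $M_i$ with error at most $\Lambda\nu$.

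Since $w>h$, every term with $t-h<s_r\le t$ is present in both slices $t$ and $t+1$. There is no such term when $t=I$. Lemma 3.1, with $X=M_t$ and $M=M_{t+1}$, gives the rank-1 matrices of these terms. Least squares on the $M_i$ gives their coefficients, and thresholding the coefficients gives their starting rows.

All terms of stage $t$ are now known with error at most $\Lambda\nu$. Factor them with unit vectors in modes two and three. This gives a parameter vector $\tilde p$ within $\delta=\Lambda\nu$ of a parameter vector $p$ of the true truncated terms.

*Correction.* Let $\varphi$ map the parameters to the truncated tensor. Minimise the Frobenius distance from $\varphi(\tilde p)+\varphi'(\tilde p)z$ to the first $t$ observed slices, subject to $\|z\|\le\delta$. This is a convex problem. Put $\hat p=\tilde p+z$.

The point $p-\tilde p$ is feasible, with value at most $\nu+\Lambda\delta^2$. Hence
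$$\|\varphi(\hat p)-\varphi(p)\|_F\le2\nu+\Lambda\delta^2,\qquad\|\hat p-p\|\le2\delta.$$
The error of term $r$ is an element $\Delta_r\in\mathbb T_r$ plus a remainder, and the norms of the remainders sum to at most $\Lambda\delta^2$. By Lemma 4.4, the root sum of squared errors of the mature terms is at most $2\sqrt2\,\nu+\Lambda\nu^2$. For large $\omega_3$ this is below $3\nu$. Computing to precision $\nu/\Lambda$ keeps it below $4\nu$. ∎

## 5. Uniqueness of PDs with Two Banded Matrix Factors

We return to complex data. Divide modes one and two into consecutive blocks of length $\ell\ge2$, so that $\mathcal T$ consists of *cells* of size $\ell\times\ell\times K$. Assume that the bands of $a_r$ and $b_r$ are unions of consecutive blocks, beginning with blocks $i_r$ and $j_r$. Assume also that terms which start in the same cell have the same bands.

Visit the cells in lexicographic order. Among the terms present in cell $(i,j)$, let
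$$N_0=\{r:i_r=i,\ j_r=j\},\quad N_1=\{r:i_r<i,\ j_r=j\},\quad N_2=\{r:i_r=i,\ j_r<j\}.$$
Any other term present is known on this cell from the earlier cells $(i,j_r)$, $(i_r,j)$ and $(i_r,j_r)$, and can be subtracted. What remains is
$$\mathcal S=\sum_{r\in N_0\cup N_1\cup N_2}u_r\circ v_r\circ c_r,\tag{14}$$
where $u_r,v_r\in\mathbb C^\ell$ are the current blocks of $a_r$ and $b_r$.

The unknowns in (14) are $y=(u_r,v_r)_{r\in N_0}$, with first entries equal to one, and
$$x=\big((c_r)_{r\in N_0},\ (u_r)_{r\in N_1},\ (v_r)_{r\in N_2}\big).$$
The other vectors are known from earlier cells. Equation (14) has the form $\operatorname{vec}\mathcal S=\Psi(y)x$. In the following lemma, the Jacobian is split into blocks in the manner of [1].

**Lemma 5.1.** *Let $\rho=|N_0|$ and $m=|N_1|+|N_2|$ satisfy*
$$\rho\le(\ell-1)^2,\qquad m\le(\ell-\lceil\rho/\ell\rceil)(K-\rho-2).\tag{15}$$
*Then, for generic factors, $\Psi(y)$ has full column rank and (14) has only one solution up to the order of $N_0$.*

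**Proof.** First delete the last coordinate of mode three. We show that the Jacobian with respect to the remaining unknowns is injective at some point.

Put $f=\ell-\lceil\rho/\ell\rceil\ge1$ and $K_i=\lceil|N_i|/f\rceil$ for $i=1,2$. By (15), $\rho+K_1+K_2\le K-1$. Choose the $c_r$, $r\in N_0$, to be the first $\rho$ unit vectors. Let those in $N_1$ be supported on the next $K_1$ coordinates, and those in $N_2$ on the following $K_2$. Let everything else be generic, and put $E=\operatorname{span}\{u_rv_r^T:r\in N_0\}$. The equations for the kernel of the Jacobian split according to these coordinates.

The first $\rho$ coordinates give $\delta u_r\,v_r^T+u_r\,\delta v_r^T\in E$ for $r\in N_0$. The tangent space at $u_rv_r^T$ has dimension $2\ell-1$. By (A2) and (15), it meets $E$ only in $\mathbb Cu_rv_r^T$. Since the first entries of $\delta u_r$ and $\delta v_r$ vanish, both vectors vanish.

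On the next $K_1$ coordinates we need
$$E\otimes\mathbb C^{K_1}+\sum_{r\in N_1}\mathbb C^\ell\circ v_r\circ c_r$$
to have dimension $\rho K_1+\ell|N_1|$. This condition is open and invariant under scaling. We may therefore test it with unit vectors $u_r$, $r\in N_0$, each used at most $\lceil\rho/\ell\rceil$ times. The space then splits along mode one into $\ell$ subspaces of $\mathbb C^\ell\otimes\mathbb C^{K_1}$. In each of them, $N_0$ contributes at most $\lceil\rho/\ell\rceil K_1$ independent vectors, and $N_1$ contributes $|N_1|\le fK_1$ generic rank-1 matrices. By (A2), all of these are independent.

The set $N_2$ is symmetric. The remaining entries of the $\delta c_r$ vanish because $\dim E=\rho$. Thus the Jacobian is injective. Restoring the last coordinate and using $\dim E=\rho$ once more, we see that $\Psi(y)$ is generically injective.

Now take free factors and another solution $(\hat y,\hat x)$. Let $k$ be the algebraic closure of the field generated by all parameters except the last coordinates $c_{Kr}$. By (A1), applied to the first $K-1$ coordinates, all $\hat u_r$ and $\hat v_r$ are defined over $k$. Here known vectors are their own hatted versions. The last coordinate of (14) gives
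$$\sum_{r\in N_0}c_{Kr}\,u_rv_r^T+\sum_{r\in N_1\cup N_2}c_{Kr}\,(u_rv_r^T-\hat u_r\hat v_r^T)\in\hat E,$$
where $\hat E=\operatorname{span}\{\hat u_r\hat v_r^T:r\in N_0\}$. The $c_{Kr}$ are algebraically independent over $k$. Hence $E\subseteq\hat E$, and the two spaces are equal. By (A3), $\hat y=y$ up to order. The injectivity of $\Psi(y)$ then gives $\hat x=x$. ∎

A profile is *doubly uniform* if $\rho$ terms start in each of $G\times G$ adjacent cells and all bands of $A$ and $B$ have the same width $w$. Then $R=\rho G^2$ and $I=J=\ell(G-1)+w$.

**Theorem 5.2.** *If every cell satisfies (15), then the PD is generically essentially unique. This holds in particular for a doubly uniform profile in which $\rho\le\ell(\ell-2)$ is a multiple of $\ell$ and*
$$\rho(K+2w-2)\le\ell^2(K-\ell^2).\tag{16}$$
*Conversely, if $\rho(K+2w-2)>\ell^2K$ and $G$ is large enough, then a doubly uniform PD is generically not unique.*

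**Proof.** By Lemma 5.1 and induction over the cells, a free PD is unique among normalised PDs. The parametrisation therefore has rank $D$, and by (A1) every competitor can be normalised.

For a doubly uniform profile we have $m\le2\rho(w/\ell-1)$. From (16),
$$\ell m\le\rho(2w-2)\le(\ell^2-\rho)K-\ell^4\le(\ell^2-\rho)(K-\rho-2).$$
This is (15) for cells in which terms start, and it implies (15) for the other cells. Under the converse hypothesis, $D=G^2\rho(K+2w-2)$ exceeds $IJK$ for large $G$. ∎

## 6. Computation of PDs with Two Banded Matrix Factors

The method that solves (14) cell by cell will be called PEEL2. In this section we count exact arithmetic operations, comparisons and extractions of roots of univariate polynomials. The last are equivalent to the exact eigenvalue computations allowed in [11].

**Theorem 6.1.** *If every cell satisfies (15), then for generic factors PEEL2 computes the PD in $IJ(\ell K)^{O(\ell^3)}+O(RIJK)$ operations. For fixed $\ell$ this is polynomial in the size of the tensor.*

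**Proof.** The subtractions cost $O(RIJK)$ operations. In each cell, consider
$$f_1=\det(\Psi^H\Psi),\qquad f_2=\det\big([\Psi,\operatorname{vec}\mathcal S]^H[\Psi,\operatorname{vec}\mathcal S]\big).$$
These are real polynomials of degree $O(\ell^2K)$ in the at most $4\ell^3$ real and imaginary parts of $y$. Their coefficients follow by interpolation within the stated bound. By Lemma 5.1, the set $\{f_1>0,\ f_2=0\}$ consists exactly of the orderings of the true $y$.

For a bounded number of polynomials of degree at most $d$ in $k$ real variables, a point satisfying a given realisable sign condition can be computed in $d^{O(k)}$ operations [3, Ch. 13]. Its coordinates are returned as rational functions of a root of a univariate polynomial. This yields $y$, and $x$ follows from a linear system. Finally, $R\le IJ$ by (15). ∎

For the profiles in (16), the value of $K$ that suffices for polynomial-time computation therefore exceeds the value necessary for uniqueness at large $G$ by at most $\ell^2$.

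When $\ell=2$, $\rho\le1$ and $m\le K-1$ in every cell, linear systems suffice. The $c_r$ in (14) are then generically independent. If a term starts in the cell, contract mode three of $\mathcal S$ with vectors that annihilate the known $c_r$. This gives a nonzero multiple of the new matrix $uv^T$, and hence $y$.

The matrix $\Psi(y)$ is injective in this case too. Indeed, a kernel vector must have $\delta c=\sum\mu_rc_r$, summed over the known $c_r$. For $r\in N_1$ this gives $\mu_ruv^T+\delta u_r\,v_r^T=0$. Both terms vanish, since $v$ and $v_r$ are not proportional. The set $N_2$ is symmetric.

For example, let $I=J=K=n$ be even, start one term in every $2\times2$ cell, and let all bands extend to the last row. Then $m\le n-2$. Generic PDs with these two staircase factors have $R=n^2/4$ terms and are computed by linear systems alone.

## 7. Conclusion

We first determined the generic uniqueness threshold for long uniform profiles with one block banded factor and $2\rho\le\min(J,K)$. It equals the parameter count. For Gaussian dense factors, a sequence of convex problems approaches one fifth of this threshold for all bandwidths, and the threshold itself for wide bands. For three Gaussian factors, a corrected version is stable under inverse polynomial noise at a polylogarithmic loss.

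Next, we showed that a second banded factor removes the need for randomness. For a fixed cell size and the profiles in (16), uniqueness and polynomial-time computation hold up to the parameter count, apart from an additive constant in $K$.

The results are theoretical, and no numerical experiments are reported. It remains open whether the factor five can be removed for all bandwidths, and whether one banded factor suffices when the dense factors are only generic. The stability of PEEL2 has not been studied.
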